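# The Price of an Unknown Bias Envelope: Optimal Architecture Evaluation from a Capacity Ordering Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity architecture search saves compute by training each candidate only as long as its bias envelope requires, but that envelope is not known in advance. Lemma and Detective proposed calibrating it as a function of model capacity, and asked for the smallest overhead at which this can be done. We determine the overhead up to constant factors in the high-confidence regime. The result covers every noise level, every pattern of gaps, and every scale-invariant family of envelopes with a doubling bound. The answer is a version of the Shtarkov sum from universal coding, and it is attained by an elimination rule, SHARE, that never estimates the envelope.

Suppose we know only that the envelope increases with one capacity statistic. Then the overhead for finding an ε-optimal architecture among N is Θ(log N · log(1/ε)), whether or not the decay exponent is known, and SHARE is instance-optimal under equal unit costs. Ignoring capacity costs a factor Ω(N). Using only the ranks of scores, as Hyperband does, costs a polynomial factor even when capacities are known. With several capacity statistics the overhead can be polynomial in N, and we find its exponent.

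## Table of Contents

1. Introduction and Motivation
2. Related Work
3. Problem Setup and Preliminaries
4. Why Calibration Cannot Be Free
5. SHARE: Elimination with Maximal Shares
6. Main Upper Bounds and Optimality
7. Practical Instantiation for NAS
8. Discussion, Limitations, and Extensions
9. Conclusion

## 1 Introduction and Motivation

Neural architecture search (NAS) compares candidates after short training runs, which understate final accuracy by different amounts for different candidates. Lemma and Detective [1] model this with a bias envelope: after $f$ units of training, architecture $x$ falls short of its terminal accuracy by at most $g(s(x))f^{-\alpha}$. Here $s(x)$ is a known capacity statistic, such as parameter count. Given $g$ and $\alpha$, their algorithm CASH chooses a separate training length for each candidate.

Neither $g$ nor $\alpha$ is available in practice. The first three open problems in [1] ask how to learn $g$ with minimal overhead, how to handle an unknown $\alpha$, and how to avoid tuned schedules. Existing theory offers two options. One can assume that the envelope is known [5–8], or adapt to a single envelope shared by all candidates [2–4]. Neither says what capacity information is worth when its effect on training is unknown.

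An algorithm cannot certify an envelope from data, because a curve may always rise after training stops [2]. We therefore pose the question in terms of budgets. If an oracle that knows the envelope could finish the search with compute $h$, how much compute does an algorithm need without that knowledge? We call the worst-case ratio the *price* of the unknown envelope.

Our first contribution is a lower bound for each individual architecture (Theorem 4.1). Consider the largest fraction of the oracle's compute that an architecture could receive under any candidate envelope. Every correct algorithm must spend at least a constant times that fraction of $h$ on it, with the exception of at most one architecture.

Our second contribution is an algorithm that spends these amounts and no more, up to constants (Theorem 6.1). The two bounds determine the price for a general family of envelopes (Corollary 6.3).

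Our third contribution resolves the case of one capacity statistic (Theorem 7.1). The price is $\Theta(\log N\log(1/\varepsilon))$, and our algorithm is instance-optimal. The optimal price is also attained by a rule that uses neither $g$, $\alpha$, nor $h$: *train each survivor for a time inversely proportional to the total unit cost of the survivors at least as large as it* (Proposition 7.2).

Our fourth contribution compares different kinds of prior knowledge (Theorems 7.3 and 7.4). In the table below, unit costs are equal and $L=\lceil\log_2(1/\varepsilon)\rceil$.

| What is known about $g$ | Order of the price |
|---|---|
| Monotone in one statistic | $L\log N$ |
| A power law in $d$ statistics, of logarithmic range $\rho$ | $L\rho^{d/2}$ for the worst pool |
| Monotone in an unknown weighted sum of $d$ grid statistics | $LN^{(d-1)/(d+1)}$, up to $\log N$ |
| Monotone in each of $d$ grid statistics | $LN^{(d-1)/d}$, up to $\log N$ |
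| Nothing | $LN$ |

The first row holds at every noise level once $N\ge16L^2$. The lower bounds in the other rows assume positive noise and sufficiently small $\varepsilon$.

## 2 Related Work

**Known bias bounds.** Multi-fidelity bandits were introduced in [5], and their best-arm version was studied in [6]. Poiani et al. [7] obtain the exact cost as $\delta\to0$ when the bias bounds are given. Agarwal, Bartlett, and Duchi [8] select among nested model classes with logarithmic computational overhead. Theirs is the closest earlier use of a capacity ordering, but their algorithm takes the complexity penalties as input.

**Unknown bias bounds.** Successive halving [2], Hyperband [3], and Kometo [4] need no envelope as input. Their guarantees are stated through one envelope common to all candidates. In [2], for example, it is the pointwise maximum of the individual envelopes. Li [9] studies prior-free algorithms for improving bandits, with cumulative reward as the objective.

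**The cost of adaptation.** In ordinary fixed-budget identification, unknown gaps cost a factor of order $\log N$ [10, 11]. Universal restart schedules pay a similar logarithm [12]. The normalized maximum over a family of distributions is Shtarkov's construction [13], and harmonic weights for monotone sources go back to Elias [14]. We use these ideas together with successive elimination [15] and the usual bandit change of measure [16].

**How our results differ.** Our envelopes are both unknown and architecture-dependent, and the algorithm competes with the best valid envelope in a given family. To our knowledge, no matching bounds were available in this setting, even for one monotone statistic.

## 3 Problem Setup and Preliminaries

Let $\mathcal X$ contain $N\ge2$ arms with terminal means $\mu_x\in[0,1]$. Fix an optimal arm $x^*$, and write $\mu^*=\mu_{x^*}$ and $\Delta_x=\mu^*-\mu_x$. An algorithm is $(\varepsilon,\delta)$-correct on an instance if its output $\hat x$ satisfies $\Delta_{\hat x}\le\varepsilon$ with probability at least $1-\delta$. Algorithms may be randomized and stop almost surely. Throughout,

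$$0<\varepsilon<\tfrac14,\qquad L=\lceil\log_2(1/\varepsilon)\rceil,\qquad \delta\le\frac1{2NL},\qquad \lambda=\log\frac{2NL}{\delta}.$$

We write $\wedge$ for the minimum.

**Fidelities and observations.** A query $(x,f)$, with $f>0$, costs $\kappa(x)f$ for a known $\kappa(x)>0$. It returns

$$Y(x,f)=\mu_x-\beta_x(f)+\xi .$$

The bias $\beta_x$ is nonnegative and nonincreasing. Given the past, $\xi$ is centered and $\sigma^2$-sub-Gaussian, with $\sigma\ge0$ known. An instance is *Gaussian* if the noises are independent $\mathcal N(0,\sigma^2)$ variables; this includes the noiseless case. Let $\mathrm{Cost}_x$ be the amount spent on $x$, and let $\mathrm{Cost}$ be the total.

**Budget rules.** It is convenient to invert the envelope. A *budget rule* is a positive function $b(x,v)$ that is nonincreasing in $v>0$. It is *valid* for an instance if

$$f\ge b(x,v)\quad\Longrightarrow\quad\beta_x(f)\le v .$$

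The envelope of [1] says exactly that $b(x,v)=(g(s(x))/v)^{1/\alpha}$ is valid.

Prior knowledge is a nonempty family $\mathcal B$ of rules with two properties:

- **Unknown scale.** The family is closed under multiplication by positive constants.
- **Doubling.** For some $D\ge2$, every $b\in\mathcal B$ satisfies $b(x,v/2)\le Db(x,v)$.

For power laws with $\alpha\in(0,1]$ we take $D=2^{1/\alpha}$. The constants in our general bounds depend only on $D$.

**Levels and oracle cost.** For $r\ge1$, put

$$G_r=\{x:\Delta_x\le2^{1-r}\},\qquad b_r(x)=b(x,2^{-r-4}).$$

Let $m_r$ be the smallest power of two that is at least $\max\{1,512\sigma^2\lambda4^r\}$.

Let $J$ be the largest $r\le L$ with $|G_r|\ge2$. The *level* of arm $x$ is $\ell(x)=\max\{r\le J:x\in G_r\}$. Thus $\ell$ is a *profile*, meaning a map $\mathcal X\to\{1,\dots,L\}$ whose maximum is attained at least twice. For an arbitrary profile, we write $J$ for its maximum and $G_r=\{x:\ell(x)\ge r\}$ for $r\le J$. Define

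$$H(b,\ell)=\sum_x\kappa(x)\,m_{\ell(x)}\,b_{\ell(x)}(x).$$

Section 6 verifies that this is, up to constants, the minimax cost at profile $\ell$ when $b$ is known. The bound stated in [1] adds a fidelity term to a repetition term. Since every repetition is charged for its fidelity, the two must instead be multiplied, as in [5, 6].

The function $H$ is nondecreasing in $\ell$. Since $m_{r+1}\le4m_r$ and $b_{r+1}\le Db_r$,

$$\ell'\le\ell+k\quad\Longrightarrow\quad H(b,\ell')\le(4D)^kH(b,\ell).\tag{1}$$

**The price.** An algorithm is *$h$-correct* if it is $(\varepsilon,\delta)$-correct on every instance that has a valid rule $b\in\mathcal B$ with $H(b,\ell)\le h$. It may know $h$ and $\mathcal B$. The *price* of $\mathcal B$ is the infimum of $C/h$ over $h$-correct algorithms that never spend more than $C$.

**Shares.** For $r\le\ell(x)$, define

$$\phi_r(x;\ell)=\sup_{b\in\mathcal B}\frac{b_r(x)}{H(b,\ell\wedge r)},\qquad q_r(x)=\kappa(x)m_r\phi_r(x;\ell)\le1 .$$

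The *share* $q_r(x)$ is the largest fraction of its compute that an oracle could spend on $x$ when working to precision $2^{-r}$. Since work can be reused across precisions, we combine the shares through a union of rectangles:

$$\Gamma_x(\ell)=\kappa(x)\cdot\mathrm{area}\Big(\bigcup_{r\le\ell(x)}[0,\phi_r(x;\ell)]\times[0,m_r]\Big).$$

Set $\Gamma(\ell)=\sum_x\Gamma_x(\ell)$, and let $\Gamma^*$ be the maximum of $\Gamma$ over profiles. If $R$ is any set of indices $r\le\ell(x)$ with distinct values of $m_r$, then

$$\max_rq_r(x)\le\Gamma_x(\ell)\le\sum_rq_r(x),\qquad \Gamma_x(\ell)\ge\frac12\sum_{r\in R}q_r(x).\tag{2}$$

The last inequality holds because the upper halves of those rectangles are disjoint. Also $\sum_xq_1(x)\ge1$, so $1\le\Gamma(\ell)\le NL$.

## 4 Why Calibration Cannot Be Free

The following bound applies to every algorithm, including those that fit learning curves or estimate $g$. Put $c_0=10^{-5}$ and $c_1=c_0/(64D^9)$.

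**Theorem 4.1 (Lower bound for each architecture).** *Run an $h$-correct algorithm on a Gaussian instance $I$ with $\mu^*\le3/4$ and profile $\ell$. Assume one of the following:*

*(i) $I$ has zero bias;*

*(ii) $\mathcal B$ is closed under pointwise maxima, and $I$ has a valid rule $b^0\in\mathcal B$ with $H(b^0,\ell)\le h/(32D^3)$.*

*Then every arm $x$ with $\mathbb P_I(\hat x=x)\le1/2$ satisfies*

$$\mathbb E_I[\mathrm{Cost}_x]\ge c_1h\,\Gamma_x(\ell).$$

*In particular, this holds for all arms but at most one.*

**A hidden late improvement.** Fix $x$, an index $r\le\ell(x)$, and $t>0$. Let

$$\eta=\min\{2^{1-r},1/4\},\qquad a=\Delta_x+\eta\le2^{2-r}.$$

Form an instance $I'$ by raising the mean score of $x$ by $a$ at all fidelities $f\ge t$. Its terminal mean becomes $\mu^*+\eta\le1$, and its bias becomes $\beta_x(f)+a\mathbf 1\{f<t\}$. Since $\eta>\varepsilon$, the only acceptable output on $I'$ is $x$.

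Every other arm now has gap at least $\eta\ge2^{-r-1}$, so no level in $I'$ exceeds $r+2$. An arm with $\ell(y)<r$ has a larger gap than before, so its level does not increase. The profile $\ell'$ of $I'$ therefore satisfies

$$\ell'\le(\ell\wedge r)+2.\tag{3}$$

Let $T_x(t)$ be the number of queries to $x$ at fidelity at least $t$.

**Lemma 4.2.** *If $\mathbb P_I(\hat x=x)\le1/2$ and $\mathbb P_{I'}(\hat x=x)\ge1-\delta$, then $\mathbb E_I[T_x(t)]\ge c_0m_r$.*

*Proof.* Run both instances with the same randomness. The runs coincide on the event $T_x(t)=0$. Hence $\mathbb P_I(T_x(t)\ge1)\ge1/2-\delta\ge1/4$, which settles the case $m_r=1$.

If $m_r>1$, then $\sigma>0$ and $m_r\le1024\sigma^2\lambda4^r$. The chain rule and data processing for relative entropy [16, Lemma 1] give

$$\frac{a^2}{2\sigma^2}\mathbb E_I[T_x(t)]\ge\mathrm{kl}\big(\mathbb P_I(\hat x\ne x),\mathbb P_{I'}(\hat x\ne x)\big)\ge\frac12\log\frac1{4\delta}\ge\frac\lambda{10}.$$

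Here $\mathrm{kl}$ is the binary relative entropy. We used $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$, together with $\delta\le1/12$ and $\lambda\le2\log(1/\delta)$. Thus $\mathbb E_I[T_x(t)]\ge\sigma^2\lambda4^r/80\ge c_0m_r$. ∎

**Proof of Theorem 4.1.** Fix $r\le\ell(x)$. Choose $b\in\mathcal B$ attaining at least half of the supremum that defines $\phi_r(x;\ell)$. Rescale it so that $H(b,\ell\wedge r)=h/(32D^2)$. Construct $I'$ with

$$t=t_r:=b(x,2^{3-r})\ge D^{-7}b_r(x)\ge\frac{h\,\phi_r(x;\ell)}{64D^9}.\tag{4}$$

Put $b'=b$ in case (i), and $b'=\max\{b,Db^0\}$ in case (ii). Then $b'\in\mathcal B$.

We claim that $b'$ is valid for $I'$. Only arm $x$ needs checking. Let $f\ge b'(x,v)$. The original bias is at most $v/2$, because it is zero in case (i) and $f\ge b^0(x,v/2)$ in case (ii). If $v\ge2^{3-r}$, the added bias is at most $a\le v/2$. If $v<2^{3-r}$, then $f\ge b(x,v)\ge t_r$ and the added bias vanishes. This proves the claim.

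By (1) and (3),

$$H(b',\ell')\le16D^2H(b',\ell\wedge r)\le16D^2\Big(\frac h{32D^2}+\frac h{32D^2}\Big)=h .$$

The algorithm must therefore be correct on $I'$. Lemma 4.2 gives $\mathbb E_I[T_x(f)]\ge c_0m_r$ for every $f\le t_r$, and this holds for every $r\le\ell(x)$. Consequently,

$$\mathbb E_I[\mathrm{Cost}_x]=\kappa(x)\int_0^\infty\mathbb E_I[T_x(f)]\,df\ge c_0\kappa(x)\,\mathrm{area}\Big(\bigcup_r[0,t_r]\times[0,m_r]\Big).$$

Substituting (4) completes the proof. ∎

**Corollary 4.3.** *For every profile $\ell$ there is a zero-bias Gaussian instance with that profile on which every $h$-correct algorithm has expected cost at least $c_1h\Gamma(\ell)/2$.*

*Proof.* At least two arms have level $J$, so one of them, $x_0$, satisfies $\Gamma_{x_0}(\ell)\le\Gamma(\ell)/2$. Set $\mu_{x_0}=3/4$, and give each other arm $y$ the gap $\min\{2^{1-\ell(y)},3/4\}>\varepsilon$. This instance has profile $\ell$. Every rule is valid for it, including rules with $H\le h$. The algorithm must therefore return $x_0$ with probability at least $1-\delta$. Sum Theorem 4.1 over the other arms. ∎

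**Concave learning curves do not help.** Suppose that $m_1>1$ and that the mean curves of $I$ are concave. Then Theorem 4.1 holds, with $c_1/8$ in place of $c_1$, even if correctness is required only on concave curves.

To see this, round each $t_r$ down to a power of two $t$, and replace the jump by the ramp $a\min\{f/t,1\}$. The added bias only decreases, so $b'$ remains valid. If $f_i$ are the fidelities queried on $x$, the relative entropy calculation now gives

$$\mathbb E_I\sum_i\min\{f_i/t,1\}^2\ge c_0m_r.$$

For each distinct $t$, keep the largest associated $m_r$. Multiply these inequalities by $t$ and add them. The claim follows from $\sum_{t\in2^{\mathbb Z}}t\min\{f/t,1\}^2\le4f$.

**Interpretation for NAS practice.** Short runs can reveal that an architecture learns slowly, but they cannot show that it has finished learning. Letting $h\to\infty$ in Theorem 4.1 shows that correctness for all $g$ requires infinite expected cost. Thus no finite calibration stage can supply the envelope that CASH assumes. Some outside bound is necessary, and we now show that the single number $h$ is enough.

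## 5 SHARE: Elimination with Maximal Shares

The shares depend on the unknown gaps. However, $\phi_r$ depends only on $\ell\wedge r$, which the earlier eliminations reveal approximately.

**Rounds and fidelities.** Start with $A_1=\mathcal X$. Execute rounds $r=1,\dots,L$ as long as $|A_r|\ge2$. In round $r$, record the empirical profile

$$\hat\ell_r(y)=\max\{i\le r:y\in A_i\}.$$

For each $x\in A_r$, let $f_r(x)$ be the smallest element of $2^{\mathbb Z}$ that is at least $h\,\phi_r(x;\hat\ell_r)$.

**Sampling and reuse.** Let $\bar Y_r(x)$ be the mean of a batch of $m_r$ queries at $(x,f_r(x))$. If a batch with the same arm, size, and fidelity was drawn earlier, reuse it.

**Elimination and output.** Set

$$A_{r+1}=\Big\{x\in A_r:\ \bar Y_r(x)\ge\max_{y\in A_r}\bar Y_r(y)-\tfrac34\,2^{-r}\Big\}.$$

After the last executed round, return any survivor.

**Design choices.** SHARE gives each survivor the longest run that any still affordable oracle could request. Eliminated arms remain in the calculation. If a rule would have made those arms too expensive, no oracle with budget $h$ can be using it.

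## 6 Main Upper Bounds and Optimality

**Theorem 6.1.** *SHARE is $h$-correct and never spends more than $8h\Gamma^*$. On any instance with a valid rule $b\in\mathcal B$ such that $H(b,\ell)\le h$, with probability at least $1-\delta$,*

$$\mathrm{Cost}_x\le32D\,h\,\Gamma_x(\ell)\qquad\text{for all }x.$$

*On such an instance, $\mathbb E[\mathrm{Cost}]\le34D\,h\,\Gamma(\ell)$.*

**Concentration.** At most $NL$ batches are drawn. Given the past, the mean of a new batch of size $m$ deviates from its expectation by more than $\sqrt{2\sigma^2\lambda/m}$ with probability at most $2e^{-\lambda}=\delta/(NL)$. Hence there is an event $\mathcal E$, of probability at least $1-\delta$, on which every $\bar Y_r(x)$ is within $2^{-r-4}$ of $\mu_x-\beta_x(f_r(x))$. This includes reused batches, since they also have size $m_r$.

Call $x\in A_r$ *resolved* if $\beta_x(f_r(x))\le2^{-r-4}$. The next lemma holds however the fidelities are chosen.

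**Lemma 6.2.** *On $\mathcal E$, every resolved arm of $A_r\cap G_{r+2}$ survives round $r$. If $x^*\in A_r$ is resolved, then $A_{r+1}\subseteq G_{r+1}$.*

*Proof.* Put $u=2^{-r}$. Every active arm $y$ scores at most $\mu_y+u/16$, so the survival threshold is at most $\mu^*-11u/16$. A resolved arm with gap at most $u/2$ scores at least $\mu^*-10u/16$, and so it survives.

If $x^*$ is resolved, the threshold is at least $\mu^*-u/8-3u/4$. Every survivor then has gap at most $15u/16$. ∎

**$(\varepsilon,\delta)$-correctness.** Let $b\in\mathcal B$ be valid with $H(b,\ell)\le h$. On $\mathcal E$, we prove by induction that

$$G_{r+1}\subseteq A_r\subseteq G_r\tag{5}$$

whenever $A_r$ is defined. This is clear for $r=1$.

Suppose that (5) holds through index $r$ and that round $r$ is executed. Then $|G_r|\ge2$, so $r\le J$ and $\hat\ell_r\le\ell$. For every active $x$,

$$f_r(x)\ge h\,\frac{b_r(x)}{H(b,\hat\ell_r)}\ge b_r(x).$$

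All active arms, including $x^*$, are therefore resolved. Lemma 6.2 gives (5) for $r+1$.

At termination, either $x^*$ is the only survivor or all survivors lie in $G_{L+1}$. In both cases the output has gap at most $2^{-L}\le\varepsilon$.

**Evaluation cost.** Let $\hat\ell$ be the empirical profile of the last executed round. It is a profile, and $\hat\ell_r=\hat\ell\wedge r$ for every executed round.

The batches drawn for $x$ correspond to distinct pairs $(f,m)$ of powers of two. The boxes $(f/4,f/2]\times(m/2,m]$ are disjoint and have area $fm/8$. Each lies inside one of the rectangles $[0,h\phi_r(x;\hat\ell)]\times[0,m_r]$. On every run, therefore,

$$\mathrm{Cost}_x\le8h\,\Gamma_x(\hat\ell).$$

Summing over $x$ gives the bound $8h\Gamma^*$.

On $\mathcal E$ we also have $\hat\ell\le\ell\le\hat\ell+1$. For the second inequality, suppose that $\ell(x)=k\ge2$. The set $G_k$ contains $x$ and another arm, and by (5) it stays active through round $k-1$.

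Inequality (1) now gives $\phi_r(x;\hat\ell)\le4D\,\phi_r(x;\ell)$ for $r\le\hat\ell(x)$. Hence $\Gamma_x(\hat\ell)\le4D\,\Gamma_x(\ell)$, which proves the bound for each arm.

The complement of $\mathcal E$ contributes at most $8hNL\delta\le4h\Gamma(\ell)$ to the expected cost. Since $32D+4\le34D$, Theorem 6.1 follows. ∎

**Optimality.** Theorem 6.1 and Corollary 4.3 together give the characterization.

**Corollary 6.3 (The price of an unknown envelope).** *For every family $\mathcal B$, all unit costs, and every $\sigma\ge0$,*

$$\frac{c_1}2\,\Gamma^*\le\operatorname{price}(\mathcal B)\le8\,\Gamma^*.$$

*For each profile $\ell$, the minimax expected cost of $h$-correct algorithms, over instances with profile $\ell$ and a valid rule in $\mathcal B$ of oracle cost at most $h$, is $\Theta(h\Gamma(\ell))$. SHARE attains it for all profiles simultaneously.*

**The oracle benchmark.** Suppose that a valid $b$ is known. Replace $h\phi_r(x;\hat\ell_r)$ by $b_r(x)$ in SHARE. The rectangles are then nested, and the proof above gives a correct answer at cost at most $8H(b,\ell)$ on $\mathcal E$.

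Conversely, take the instance of Corollary 4.3, choosing $x_0$ so that it contributes at most half of $H(b,\ell)$. Apply Lemma 4.2 to each other arm, with $r=\ell(x)$ and $t=b(x,2^{3-r})$. Every algorithm that is correct whenever $b$ is valid has expected cost at least $c_0D^{-7}H(b,\ell)/2$ on this instance. So $H$ is the right benchmark up to constants.

## 7 Practical Instantiation for NAS

**One capacity statistic.** Assume that the values $s(x)$ are distinct. Let $\mathcal P_\alpha$ consist of the rules $(g(s(x))/v)^{1/\alpha}$ with $g$ positive and nondecreasing. With $D=2^{1/\alpha}$, let $\mathcal M_D$ consist of all rules that satisfy the doubling condition and are nondecreasing in $s$. The second family contains every exponent $\alpha'\ge\alpha$, as well as envelopes that are not power laws. Both families are closed under pointwise maxima.

For both families,

$$\frac1{\phi_r(x;\ell)}=\sum_{y:\,s(y)\ge s(x)}\kappa(y)\,m_{\ell(y)\wedge r}\,D^{-(r-\ell(y))_+}.\tag{6}$$

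Indeed, $b_i(y)\ge D^{i-r}b_r(x)$ whenever $s(y)\ge s(x)$ and $i\le r$, which gives one inequality. For the other, take $g=1$ at and above $s(x)$, and let its value below $s(x)$ tend to zero. After one initial sort, each round of SHARE therefore needs $O(N)$ arithmetic operations.

**Theorem 7.1 (The value of a capacity ordering).** *Let $\kappa\equiv1$ and $\sigma\ge0$, and let $\mathcal B$ be $\mathcal P_\alpha$ or $\mathcal M_D$.*

*(a) If $N\ge16L^2$, then*

$$\tfrac1{24}L\log_2N\le\Gamma^*\le L(1+\log N).$$

*Hence the price is $\Theta(\log N\log(1/\varepsilon))$.*

*(b) Consider any Gaussian instance with $\mu^*\le3/4$ that has a valid rule in $\mathcal B$ of oracle cost at most $h/(32D^3)$. On this instance, every $h$-correct algorithm has expected cost at least $c_1h\Gamma(\ell)/16$. Thus SHARE is within a constant factor of every $h$-correct algorithm, including one designed for that instance.*

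*Proof.* By (6),

$$\Big(\sum_{y:\,s(y)\ge s(x)}2^{-(r-\ell(y))_+}\Big)^{-1}\le q_r(x)\le\frac1{|\{y\in G_r:s(y)\ge s(x)\}|}.\tag{7}$$

(a) For each $r$, the right side of (7) sums over $x\in G_r$ to at most $1+\log N$. The upper bound follows from (2).

For the lower bound, put $K=\lfloor\log_2(N/L)\rfloor-1\ge\frac12\log_2N$. For $1\le r\le L$ and $1\le k\le K$, create a block of $2^k$ arms at level $r$. This uses fewer than $N$ arms. Arrange the blocks from largest capacity to smallest, in increasing order of $k+r/2$. Give the remaining arms the smallest capacities and level 1.

Take $x$ in block $(r,k)$. At most $2^{k+1+(r-r')/2}$ arms of level $r'$ have capacity at least $s(x)$. By (7),

$$\frac1{q_r(x)}\le2^{k+1}\sum_{r'\in\mathbb Z}2^{-|r-r'|/2}\le12\cdot2^k.$$

Each of the $LK$ blocks contributes at least $1/12$ to $\Gamma$, which proves (a).

(b) Fix any arm $x_0$ and put $\Gamma^-=\sum_{x\ne x_0}\Gamma_x(\ell)$. By Theorem 4.1, it suffices to show that $\Gamma_{x_0}(\ell)\le15\Gamma^-$.

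Let $M$ be the number of distinct values among $m_1,\dots,m_J$. Rectangles of equal height are nested and shares are at most one, so $\Gamma_{x_0}(\ell)\le M$. The shares for $r=1$ give

$$\Gamma^-\ge\sum_{k=2}^N\frac1k\ge\frac12\log N.$$

Put $W_r=\sum_y2^{-(r-\ell(y))_+}$. This sequence is nonincreasing, with $W_1=N$ and $W_{J+1}\ge1$. For $r\le J$ it satisfies $W_{r+1}\le(W_r+|G_r|)/2$. Hence $W_r>2|G_r|$ for at most $\log_{4/3}N\le3.5\log N$ indices $r\le J$. For every other index $r\le J$, (7) gives

$$\sum_{x\in G_r\setminus\{x_0\}}q_r(x)\ge\frac{|G_r|-1}{2|G_r|}\ge\frac14.$$

Choose one index for each value of $m_r$ and apply (2). This yields $\Gamma^-\ge(M-3.5\log N)/8$. Therefore $M\le8\Gamma^-+7\Gamma^-$. ∎

**A rule that needs only the compute budget.** Given a budget $C$, keep the batch sizes and elimination step of SHARE, omit reuse, and choose

$$f_r(x)=\frac{C}{LZ\,m_r\sum_{y\in A_r:\,s(y)\ge s(x)}\kappa(y)}.\tag{8}$$

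Take $Z=1+\log N$ if $\kappa$ is nondecreasing in $s$. Otherwise take $Z=1+\log\big(\sum_y\kappa(y)/\min_y\kappa(y)\big)$.

**Proposition 7.2.** *Rule (8) spends at most $C$. Suppose that $\beta_{x^*}(f)\le2^{-r-4}$ for all $f\ge\tau_r$. Then the rule is $(\varepsilon,\delta)$-correct whenever*

$$C\ge LZ\,\max_{r\le J}\ m_r\tau_r\sum_{y\in G_r:\,s(y)\ge s(x^*)}\kappa(y).\tag{9}$$

*In particular, $C\ge LZ\,H(b,\ell)$ suffices for any valid rule $b$ that is nondecreasing in $s$, with or without the doubling condition.*

*Proof.* List the active arms by decreasing capacity, and let $K_i$ be the sum of the first $i$ unit costs, with $K_0=0$. The round costs

$$\frac C{LZ}\sum_i\frac{K_i-K_{i-1}}{K_i}.$$

If $\kappa$ is nondecreasing in $s$, term $i$ is at most $1/i$. In general, the first term is one and each later term is at most $\log(K_i/K_{i-1})$. So each round costs at most $C/L$.

Suppose that $x^*\in A_r\subseteq G_r$ and that round $r$ is executed. Then $r\le J$, and (9) gives $f_r(x^*)\ge\tau_r$. On $\mathcal E$, Lemma 6.2 gives $x^*\in A_{r+1}\subseteq G_{r+1}$. Correctness follows by induction.

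For the last claim, take $\tau_r=b_r(x^*)$. Every $y$ in the sum in (9) satisfies $m_{\ell(y)}b_{\ell(y)}(y)\ge m_r\tau_r$. ∎

Condition (9) assumes no relation between capacity and learning speed. It involves only the winner's learning curve and the close competitors at least as large as the winner.

**Both capacities and score values are needed.** Call an algorithm *capacity-blind* if its behavior does not depend on $s$. Call it *rank-based* if it accesses observed scores only through pairwise comparisons. Successive halving and Hyperband have both properties.

**Theorem 7.3.** *Let $\kappa\equiv1$ and $\mathcal B=\mathcal P_\alpha$.*

*(a) A capacity-blind algorithm that is $h$-correct for every assignment of capacities has worst-case expected cost at least $c_1(N-1)h$.*

*(b) Let $\sigma=0$. An $h$-correct rank-based algorithm has worst-case expected cost $\Omega(h\min\{N,\varepsilon^{-1/\alpha}\})$, even if it knows the capacities and $\alpha$.*

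*Proof.* (a) Every positive function on $\mathcal X$ is nondecreasing in some ordering. The algorithm is therefore $h$-correct for the family in which $g$ is an arbitrary positive function of the arm. All shares in that family equal one. Apply Theorem 4.1(i).

(b) Number the arms by increasing capacity. For $1\le k\le N$, choose a zero-bias instance $I_k$ with $3/4=\mu_1>\mu_2>\dots>\mu_N$, whose gaps are at most $2^{-L}$ through arm $k$ and exceed $1/2$ afterwards.

The algorithm's queries and output have the same distribution on all these instances. Correctness on $I_1$ forces it to return arm 1 with probability at least $1-\delta$. For $k\ge2$, apply Theorem 4.1 to arm $k$ of $I_k$. By (2) and (6),

$$\mathbb E[\mathrm{Cost}_k]\ge c_1h\,q_L(k)=\frac{c_1h}{1+(N-k)D^{1-L}}\ge\frac{c_1h}{1+ND\varepsilon^{1/\alpha}}.$$

These inequalities all concern the same distribution of queries, so we may sum them over $k$. ∎

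Part (a) is a needle-in-a-haystack bound, included for comparison. Part (b) shows that no capacity-aware modification of promotion by rank can recover the logarithmic price.

**Several capacity statistics.** Let $\kappa\equiv1$, and consider rules $b(x,v)=w(x)v^{-1/\alpha}$, where $w=g^{1/\alpha}$ ranges over a scale-invariant family of positive functions. Write $w(A)=\sum_{y\in A}w(y)$, and define

$$S(A)=\sum_{x\in A}\sup_w\frac{w(x)}{w(A)},\qquad S^*=\max_{|A|\ge2}S(A).$$

The quantity $S(A)$ is the Shtarkov sum [13] of the oracle allocations on $A$.

We use two facts about lattice polytopes, for fixed $d\ge2$:

- A full-dimensional convex lattice polytope in $\mathbb R^d$ of volume $V$ has $O_d(V^{(d-1)/(d+1)})$ vertices [17].
- The convex hull of the integer points in the ball of radius $R$ about the origin has $\Omega_d(R^{d(d-1)/(d+1)})$ vertices as $R\to\infty$ [18].

**Theorem 7.4.** *For every profile, $\Gamma(\ell)\le\sum_{r\le J}S(G_r)\le LS^*$. If $\sigma>0$, then $\Gamma^*\ge LS^*/8$ for all sufficiently small $\varepsilon$. For unrestricted $g$ we have $S^*=N$. Moreover:*

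*(a) If the statistics form the grid $\{1,\dots,n\}^d$, with $N=n^d$ and $d\ge2$, and $g$ is nondecreasing in each coordinate, then*

$$\Omega_d\big(N^{(d-1)/d}\big)\le S^*\le O_d\big(N^{(d-1)/d}\log N\big).$$

*(b) On the same grid, if $g$ is a nondecreasing function of $\theta^\top s(x)$ for an unknown $\theta\ge0$, then*

$$\Omega_d\big(N^{(d-1)/(d+1)}\big)\le S^*\le O_d\big(N^{(d-1)/(d+1)}\log N\big).$$

*(c) Let $g=c\prod_{i=1}^ds_i^{\theta_i}$, with unknown $c>0$ and $\theta_i\in[0,\bar\theta]$, and with statistics $s_i\in[1,\bar s]$. Suppose that $\rho=\bar\theta\log(\bar s)/\alpha\ge1$. Then every pool satisfies $S^*\le(e\lceil\sqrt\rho\rceil)^d$, and some pool satisfies $S^*\ge\rho^{d/2}/(2\cdot3^d)$.*

*Proof.* Dropping the arms outside $G_r$ from $H(b,\ell\wedge r)$ gives $\sum_{x\in G_r}q_r(x)\le S(G_r)$. The upper bound follows from (2).

For the lower bound, let $A$ attain $S^*$. Assign level $L$ to $A$ and level 1 to all other arms. For $x\in A$,

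$$q_r(x)\ge\sup_w\frac{w(x)}{w(A)+2^{1-r}w(\mathcal X\setminus A)}.$$

The right side increases to $\sup_ww(x)/w(A)$ as $r\to\infty$. Since $\lambda\ge1$, there is an $r_0$, independent of $\varepsilon$ and $\delta$, such that $m_r>m_{r-1}$ and $\sum_{x\in A}q_r(x)\ge S^*/2$ for $r_0<r\le L$. By (2), $\Gamma^*\ge(L-r_0)S^*/4$. This is at least $LS^*/8$ once $L\ge2r_0$.

For unrestricted $g$, every term of $S(A)$ equals one.

(a) The term of $x$ in $S(A)$ is $1/|\{y\in A:s(y)\ge s(x)\}|$, with the coordinatewise order. Some level set of the coordinate sum is an antichain of size at least $n^{d-1}/d$, and taking it as $A$ gives the lower bound. For the upper bound, partition the grid into $n^{d-1}$ axis-parallel lines. Each contributes at most $1+\log n$.

(b) The term of $x$ is the reciprocal of

$$\min_{\theta\ge0}|\{y\in A:\theta^\top s(y)\ge\theta^\top s(x)\}|.$$

Partition $A$ into layers by repeatedly removing the vertices of its convex hull. A closed half-space that contains a point of layer $i$ contains a point from each of the first $i$ layers. Each term in layer $i$ is therefore at most $1/i$.

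By [17], each layer has $O_d(N^{(d-1)/(d+1)})$ points. This also holds for a lower-dimensional layer, since adjoining grid points outside its affine hull, one at a time, preserves its vertices. Summing over layers gives the upper bound.

For the lower bound, let $A$ be the grid points in a ball of radius $\lfloor(n-1)/2\rfloor$ about a central grid point. Every vertex of its hull uniquely maximizes some linear function. By reflection symmetry, at least a $2^{-d}$ fraction of the vertices do so for some $\theta\ge0$. Their terms equal one, and [18] gives the bound.

(c) After taking logarithms and rescaling, $w(x)$ is proportional to $e^{\theta^\top z_x}$, with $\theta,z_x\in[0,\sqrt\rho]^d$. Let $\theta_x$ maximize

$$F_x(\theta)=\theta^\top z_x-\log\sum_{y\in A}e^{\theta^\top z_y}.$$

Since $F_y(\theta_y)\ge F_y(\theta_x)$,

$$F_x(\theta_x)-F_x(\theta_y)\le(\theta_x-\theta_y)^\top(z_x-z_y)\le\tfrac14\big\|(\theta_x+z_x)-(\theta_y+z_y)\big\|^2.$$

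As in Dudley's approximation of convex bodies [19], we cover the points $\theta_x+z_x$. They lie in $\lceil\sqrt\rho\rceil^d$ cubes of side 2. Fix one arm $y$ in a cube. Every $x$ in that cube satisfies $e^{F_x(\theta_x)}\le e^de^{F_x(\theta_y)}$, and $\sum_{x\in A}e^{F_x(\theta_y)}=1$. So each cube contributes at most $e^d$ to $S(A)$.

For the lower bound, place $\lceil e^{(d\rho-\|z\|^2)/2}\rceil$ arms at each integer point $z\in[0,\sqrt\rho]^d$. With $\theta=z$, the arms at $z$ receive a total fraction of at least

$$\Big(2\sum_{z'\in\mathbb Z^d}e^{-\|z-z'\|^2/2}\Big)^{-1}\ge\frac1{2\cdot3^d}.$$

There are at least $\rho^{d/2}$ such points. ∎

Part (b) applies to the suggestion in [1] of fitting a weighted sum of three statistics. On a three-dimensional grid, not knowing the weights raises the worst-case price from $L\log N$ to about $L\sqrt N$.

## 8 Discussion, Limitations, and Extensions

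**Confidence and constants.** Correctness and the hard-budget upper bounds hold for every $\delta\in(0,1)$. The condition $\delta\le1/(2NL)$ is used in the lower bounds and in the expected-cost bound. When $\sigma=0$, the lower bounds need only $\delta\le1/4$. We do not determine the price under noise at constant confidence. Our constants are polynomial in $D$ and have not been optimized.

**Scope of instance optimality.** Theorem 7.1(b) assumes equal unit costs, Gaussian noise, room above the best mean, and constant-factor slack in $h$. With unequal costs, the arm exempted in Theorem 4.1 may dominate the total. For general costs and families, we claim optimality for each profile, as in Corollary 6.3.

**The evaluation model.** Each query is a separate training run, and fidelities are unbounded. A known terminal fidelity can lower the price when the hidden improvements of Section 4 would occur beyond it. Exact parametric curves may also lower it, because they permit extrapolation. We report no experiments. A natural first test is to compare rule (8) with successive halving on a tabular NAS benchmark, once with the true capacities and once with permuted ones.

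## 9 Conclusion

The cost of an unknown bias envelope is the sum of the largest shares of compute that the architectures could receive from an informed oracle. This amount is necessary, and an elimination rule with no calibration stage attains it. A single capacity ordering reduces the price from at least linear in the number of candidates to $\Theta(\log N\log(1/\varepsilon))$, and knowing the decay exponent improves it by at most a constant factor.
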